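# The Optimal Trade-off between Memory and Classification Time for Negative Selection on Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A negative selection algorithm is trained on a set of at most $n$ "normal" strings of length $\ell$ over an alphabet of size $\sigma$, and then labels other strings as normal or anomalous. For $r$-chunk and $r$-contiguous detectors, Elberfeld and Textor represented the trained classifier by an automaton of size $O(n\ell r\sigma)$ that labels a string in time $O(\ell)$, and asked whether their bounds are optimal. We determine how far the classification time can be lowered. Let $3\le r\le \ell/2$, $n\le\sigma^r$ and $\lambda\ge1$, with $\ell$, $\sigma$ and $\lambda$ polynomially bounded in $n$. On a random access machine with $\Theta(\log n)$-bit words, packed input strings and $O(\lambda n\ell r)$ words of memory, the optimal worst-case classification time for both detector types is

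$$\Theta\left(\frac{\ell\log\sigma}{\log n}+\frac{\ell\log n}{\log n+r\log(\lambda r\log n)}\right).$$

The lower bound is unconditional and holds for arbitrary static data structures, including randomized ones with bounded error. For binary strings, $r=\Theta(\log n)$ and near-linear memory, the best possible gain over linear time is thus a factor of $\Theta(\log\log n)$. For $\sigma\ge\log n$ and $r=\Theta(\log_\sigma n)$, linear time is optimal within the memory bound of the automata.

*Key words:* negative selection, $r$-chunk detectors, $r$-contiguous detectors, cell-probe lower bounds, packed strings

## 1. Introduction

The immune system learns what to attack from examples of what it must leave alone: immature T cells that react to the body's own proteins are removed, and the remaining ones patrol the organism. Forrest et al. [1] turned this principle into a method for anomaly detection. A *self-set* $S\subseteq\Sigma^\ell$ describes normal behaviour, the patterns that match no member of $S$ serve as *detectors*, and a string is reported as *nonself* when some detector matches it. Both the $r$-contiguous detectors [1] and the $r$-chunk detectors [2] require agreement in $r$ consecutive positions for a match.

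Elberfeld and Textor [3] showed that the detectors never have to be listed. In time $O(|S|\ell r|\Sigma|)$ they compile $S$ into an automaton that gives the verdict of the complete detector set in time $O(\ell)$. Their paper ends with the question whether these time and space bounds are optimal.

A classifier is trained once and consulted many times, so we study the question for the classification phase. Time $O(\ell)$ may look optimal because the input has to be read. However, a machine word holds many symbols, and a binary string occupies only $O(\ell/\log n)$ words of $\log n$ bits. A test whether the string is one of $n$ training strings can be carried out at this speed by hashing. The automata are slower because they make one memory access for every symbol. We ask how many of these accesses are needed, and how the answer depends on the available memory.

### 1.1. Contribution of This Paper

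Let $|S|\le n\le\sigma^r$, where $\sigma=|\Sigma|$, and let $3\le r\le\ell/2$. Suppose that the trained classifier occupies $\lambda n\ell r$ cells of $w$ bits, where $\lambda\ge 1$ and $\log n\le w\le n^{1/60}$. We prove that, in the worst case, it must read

$$\Omega\left(\frac{\ell\log n}{\log n+r\log(\lambda rw)}\right)$$

cells to classify one string (Theorem 4.1). This holds for both detector types, and also for testing whether a string is an $r$-contiguous detector, so it covers all three languages for which automata are built in [3]. The classifier may use unlimited training time, receive its input for free, and err with probability $1/3$.

For $w=\Theta(\log n)$ and polynomially bounded $\ell$, $\sigma$ and $\lambda$, we give deterministic classifiers for both detector types that meet this bound, up to the time needed to read the packed input (Theorem 5.1). They are trained in polynomial time. Table 1 lists some cases of the resulting trade-off.

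| alphabet size | matching parameter | memory in words | time in [3] | optimal time |
|---|---|---|---|---|
| $2$ | $r=\Theta(\log n)$ | $n\ell r\log^{O(1)}n$ | $\ell$ | $\ell/\log\log n$ |
| $2$ | $r=\Theta(\log n)$ | $n\ell r2^k$, $\log\log n\le k\le\log n$ | $\ell$ | $\ell/k$ |
| $2$ | $\log n\le r\le\log^2n/\log\log n$ | $n\ell r$ | $\ell$ | $\ell\log n/(r\log\log n)$ |
| $2$ | $r\ge\log^2n/\log\log n$ | $n\ell r$ | $\ell$ | $\ell/\log n$ |
| $\sigma\ge\log n$ | $r=\Theta(\log_\sigma n)$ | $n\ell r\sigma$ | $\ell$ | $\ell$ |

Table 1: Worst-case classification times for both detector types, up to constant factors, under the assumptions of Corollary 5.3.

The lower bound also carries over to ordinary dictionary matching, for patterns of polylogarithmic length and texts that are short compared with the dictionary (Corollary 4.3).

### 1.2. Related Work on Negative Selection and Lower Bounds

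Early algorithms generated detectors explicitly and took time exponential in $r$ [4]. Polynomial time was reached in [5] and improved in [3]. Later work treats other matching rules [6], further operations on detector repertoires [7], and weighted repertoires [8]. We know of no earlier lower bound on the classification time for $r$-chunk or $r$-contiguous detectors beyond the cost of reading the input.

Automata can be run faster on packed strings by tabulating several steps at once, at an exponential cost in memory [9]. Bille [10] reduced this cost for a single pattern. For many patterns, Belazzougui [11] processes the text in blocks and finds the matches across block boundaries by rectangle stabbing. Our upper bound uses the same geometric idea, with counting in place of reporting. To apply it to contiguous detectors we bound the number of substrings that no detector contains. That estimate resembles the bound of Hong and Kung [12] on dominator sets in the FFT graph. Kempa and Kociumaka [13] relate the total running time of packed dictionary matching to other problems by reductions, whereas we bound the query time unconditionally.

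The closest lower bound is that of Pătraşcu [14]: reachability queries in subgraphs of a butterfly graph of size $n$ require $\Omega(\log n/\log(sw/n))$ probes into $s$ cells. The substrings of length $r$ at $r$ successive positions form such a graph, and for $\ell=O(r)$ our bound has essentially his form. The difficulty is to gain the further factor $\ell/r$. His proof, following Pătraşcu and Thorup [15], simulates many queries in parallel, one probe at a time. For long strings this adds $\log\ell$ to the cost of naming each probed cell. For $\ell=n^{\Omega(1)}$ the resulting bound would not exceed the time to read the input.

We instead name all probed cells at once, as Wang and Yin [16] do for error-free certificates. To allow errors, we combine this with the information-theoretic direct sum method of Bar-Yossef et al. [17], in the form used by Braverman and Rao [18]. Lemma 3.2 is a variant of known information trade-offs for the index function [14, 19]. We prove it in the form that we need.

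### 1.3. Organization of This Paper

Section 2 fixes the definitions and the model of computation. In Section 3 we prove a lower bound for an auxiliary problem on strings of large digits, and in Section 4 we encode that problem in self-sets over any alphabet with at least two symbols. Section 5 contains the matching classifiers.

## 2. Preliminaries

Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $[B]=\{1,\dots,B\}$.

### 2.1. Strings, Windows and Detectors

We fix an alphabet $\Sigma$ of size $\sigma\ge2$. For $m\in\Sigma^\ell$ and $1\le i\le\ell-r+1$, the *window of $m$ at position $i$* is $m[i\dots i+r-1]$. Two strings *match* if they have the same window at some common position. For $S\subseteq\Sigma^\ell$, let $S_i$ be the set of windows of members of $S$ at position $i$.

**Definition 2.1.** The three languages of [3] are the following subsets of $\Sigma^\ell$.

- CHUNK-NONSELF$(S,r)$ consists of the strings whose window at some position $i$ is not in $S_i$.
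- CONT$(S,r)$, the set of $r$-contiguous detectors, consists of the strings that match no member of $S$.
- CONT-NONSELF$(S,r)$ consists of the strings that match a member of CONT$(S,r)$.

The third language is contained in the first. A string that is not nonself is called *self*.

### 2.2. Models of Computation

Our lower bounds hold in the cell-probe model [20].

**Definition 2.2.** An *$(s,w,t)$-scheme* for a decision problem maps the data to a table of $s$ cells of $w$ bits. Given a query, it adaptively reads at most $t$ cells and answers. Both steps may perform arbitrary computations and may use a shared random string $\rho$. For all data and every query, the answer must be correct with probability at least $2/3$ over $\rho$.

Our upper bounds hold on the word RAM with the usual arithmetic and bitwise operations. The query string is *packed*, with $\lceil\log\sigma\rceil$ bits per symbol. Data structures are static, which means that queries leave them unchanged. A word RAM classifier with memory $s$ and time $t$ is in particular an $(s,w,t)$-scheme.

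### 2.3. Standard Tools

We write $H$ for entropy and $I$ for mutual information. Besides the chain rule we use that

$$I(\Pi;A\mid C)\le I(\Pi;A\mid C,E)\quad\text{if $A$ and $E$ are independent given $C$.}\tag{1}$$

Hoeffding's inequality states that $\Pr[\sum_ic_i\chi_i>\varepsilon]\le\exp(-\varepsilon^2/(2\sum_ic_i^2))$ for independent uniform signs $\chi_i$ and $\varepsilon>0$.

Perfect hashing [21] stores $N$ keys with associated values, each of $O(1)$ words, in $O(N)$ words with constant worst-case lookup time. We also need *dominance counting*, where a query $(x,y)$ asks for the number of stored points $(x',y')$ with $x'\le x$ and $y'\le y$. Both structures can be built in polynomial time.

**Fact 2.3.** *For $N\ge4$ and $1\le K\le N^{O(1)}$, a multiset of at most $N$ points in $[N]^2$ can be stored in $O(NK)$ words so that dominance counting takes time $O(1+\log N/\log(K\log N))$.*

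*Proof.* Two tables of size $N$ reduce the problem to points with distinct coordinates. JaJa, Mortensen and Shi [22] achieve $O(N)$ words and time $O(\log N/\log\log N)$, which settles the case $K\le\log^2N$.

Otherwise, build a balanced tree of degree $F=\lceil\sqrt K\rceil$ on the second coordinate. Every node lists its points in order of the first coordinate. For each prefix of this list and each $c\le F$, it stores how many points of the prefix belong to its first $c$ children. A query descends one path and spends constant time per level. There are $O(1+\log_FN)=O(F)$ levels, each of $O(NF)$ words. □

## 3. A Lower Bound for Checking Digit Strings

Fix integers $B\ge2$, $d\ge3$ and $k\ge1$. We consider strings $x\in[B]^{2dk}$, divided into $k$ *rounds* of $2d$ positions. Within each round, the $d$ positions numbered $d,\dots,2d-1$ are *tested*.

A *node* is a pair $v=(j,u)$ of a tested position $j$ and a word $u\in[B]^{d-3}$. The string $x$ *visits* $v$ if $u$ immediately precedes position $j$ in $x$. A *rule set* $X$ assigns a subset $X_v\subseteq[B]$ to every node. We say that $x$ *obeys* $X$ if $x[j]\in X_v$ for every node $v=(j,u)$ that $x$ visits. In the *checking problem*, the data is a rule set $X$, and a query asks whether a given $x$ obeys it.

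**Theorem 3.1.** *There is a constant $B_0$ such that, if $B\ge\max\{B_0,w^4\}$, every $(s,w,t)$-scheme for the checking problem satisfies*

$$t\ \ge\ \frac{kd}{24}\cdot\frac{\log B}{\log B+2\log^+\big(2s/(kB^{d-3})\big)}.$$

We begin with a lemma about a single node. Let $\mu$ be the uniform distribution on pairs $(a,Y)$ with $a\in[B]$ and $Y\subseteq[B]$. Let $\mu_1$ and $\mu_0$ be $\mu$ conditioned on $a\in Y$ and on $a\notin Y$, respectively.

**Lemma 3.2.** *Let $\Pi$ be a random variable with finitely many values, generated from $(a,Y)$ so that $\Pr[\Pi=\pi\mid a,Y]=f_\pi(a)g_\pi(Y)$ for nonnegative functions $f_\pi$ and $g_\pi$. Let $\alpha=I(\Pi;a\mid Y)$ and $\beta=I(\Pi;Y\mid a)$, both under $\mu_1$. If $B$ exceeds an absolute constant, then for every set $A$,*

$$\Pr\nolimits_{\mu_1}[\Pi\in A]-\Pr\nolimits_{\mu_0}[\Pi\in A]\ \le\ \frac16+\frac{2\alpha}{\log B}+\frac{\beta}{B^{1/4}}.$$

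*Proof.* Discard the values $\pi$ that never occur, and normalize so that

$$\Pr[\Pi=\pi\mid a,Y]=p(\pi)\varphi_\pi(a)\psi_\pi(Y),$$

where $\varphi_\pi$ and $\psi_\pi$ have mean $1$ on uniform arguments. Then $p$ is the distribution of $\Pi$ under $\mu$. We abbreviate $\varphi=\varphi_\Pi(a)$ and $\psi=\psi_\Pi(Y)$, and write $\mathbb E_1$ for expectation under $\mu_1$.

*The factors are rarely large.* Under $\mu_1$, the digit $a$ is uniform in $Y$ given $Y$, and $Y$ is uniform among half of all sets given $a$. Hence

$$\Pr\nolimits_{\mu_1}[\pi\mid Y]\le p(\pi)\psi_\pi(Y)\frac B{|Y|},\qquad \Pr\nolimits_{\mu_1}[\pi\mid a]\le2p(\pi)\varphi_\pi(a).$$

A set $Y$ has probability $2^{1-B}|Y|/B$ under $\mu_1$, so $\mathbb E_1[B/|Y|]\le2$. By Jensen's inequality,

$$\alpha=\mathbb E_1\log\frac{\Pr[\Pi\mid a,Y]}{\Pr_{\mu_1}[\Pi\mid Y]}\ge\mathbb E_1\log\varphi-1.$$

The second estimate gives $\beta\ge\mathbb E_1\log\psi-1$ in the same way. Since $\mu_1\le2\mu$ and $y\log^+(1/y)\le1$, we have

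$$\mathbb E_1\log^+(1/\varphi)\le2\sum_\pi p(\pi)\frac1B\sum_a\varphi_\pi(a)\log^+(1/\varphi_\pi(a))\le2,$$

and likewise for $\psi$. Thus $\mathbb E_1\log^+\varphi\le\alpha+3$ and $\mathbb E_1\log^+\psi\le\beta+3$. Call an outcome *good* if $\varphi\le\sqrt B$ and $\psi\le2^{B^{1/4}}$. Markov's inequality yields

$$\Pr\nolimits_{\mu_1}[\text{not good}]\le\frac{2(\alpha+3)}{\log B}+\frac{\beta+3}{B^{1/4}}.\tag{2}$$

*Good outcomes hardly distinguish the distributions.* Obtain $\varphi'_\pi$ and $\psi'_\pi$ by replacing the values above these two thresholds by $0$. Let $\chi_a(Y)$ be $1$ if $a\in Y$ and $-1$ otherwise, and put $Z_\pi(Y)=\frac1B\sum_a\varphi'_\pi(a)\chi_a(Y)$. Then

$$\Pr\nolimits_{\mu_1}[\Pi=\pi,\text{ good}]-\Pr\nolimits_{\mu_0}[\Pi=\pi,\text{ good}]=2p(\pi)\,\mathbb E[\psi'_\pi(Y)Z_\pi(Y)],$$

where $Y$ is uniform on the right. We have $Z_\pi\le1$ and $\sum_a(\varphi'_\pi(a)/B)^2\le B^{-1/2}$. By Hoeffding's inequality, $Z_\pi$ exceeds $B^{-1/16}$ with probability at most $\exp(-B^{3/8}/2)$. Therefore

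$$\mathbb E[\psi'_\pi Z_\pi]\le\eta:=B^{-1/16}+2^{B^{1/4}}\exp(-B^{3/8}/2).$$

Summing over $\pi\in A$ shows that the difference in the lemma is at most $2\eta$ plus the right-hand side of (2). For large $B$ we have $2\eta+6/\log B+3/B^{1/4}\le1/6$. □

*Proof (Theorem 3.1).* Put $q=\lceil B^{d-3}/(2d)\rceil$ and $M=qkd$. We run the scheme on $q$ correlated queries that together visit about $M$ nodes, and compare the information that the probes reveal with the information that these nodes require.

*Choose the data and the queries.* For every node $v$, draw $(a_v,X_v)$ from $\mu_1$, independently. Construct strings $x_1,\dots,x_q$ as follows. All untested positions receive independent uniform digits, collectively denoted by $U$. The tested positions are filled from left to right: a string that visits $v=(j,u)$ receives the digit $a_v$ at position $j$. The strings depend only on $U$ and $a=(a_v)_v$, and all of them obey $X$. Let $V=(\rho,U)$.

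*Count the visited nodes.* Let $p_v$ be the probability that at least one of the strings visits $v$. The digits $a_v$ are independent and uniform. Within a round, two strings therefore evolve like independent uniform strings until they first visit a common node. Two independent uniform strings visit the same node at a given tested position with probability $B^{-(d-3)}$. So a given string shares a node of a given round with another string with probability at most $(q-1)d/B^{d-3}\le1/2$. If it shares none, it visits $d$ nodes of its own. Consequently,

$$\sum_vp_v\ge M/2.\tag{3}$$

*Record the probes.* Build the table for $X$ and run all $q$ queries with the random string $\rho$. Let $\Pi$ consist of the unordered set $C$ of all probed cells, the contents of these cells, and the $q$ answers. This defines $\Pi$ for every pair $(a,X)$, whether or not $a_v\in X_v$ holds.

For fixed $V$, the pairs $(a,X)$ that produce a given record form a Cartesian product. The condition on $X$ is that its table has the recorded contents on $C$. The condition on $a$ is that the queries, when run on these contents, probe exactly the cells of $C$ and give the recorded answers.

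Given $a$ and $V$, the record is determined by the sequence of contents that are read. Hence

$$H(\Pi\mid a,V)\le qtw.\tag{4}$$

Given $X$ and $V$, it is determined by $C$ and the answers. For $\theta=\min\{1,M/s\}$ we have

$$\theta^{qt}\sum_{i\le qt}\binom si\le(1+\theta)^s\le e^M.$$

Since $q\le M/2$, this gives

$$H(\Pi\mid X,V)\le qt\log^+(s/M)+2M.\tag{5}$$

*Distribute the information over the nodes.* Order the nodes by position, breaking ties arbitrarily, and define

$$W_v=(V,a_{<v},X_{>v}),\qquad\alpha_v=I(\Pi;a_v\mid X_v,W_v),\qquad\beta_v=I(\Pi;X_v\mid a_v,W_v).$$

Pairs at different nodes are independent. By (1), we may therefore add $X_{<v}$ to the condition in $\alpha_v$, and $a_{>v}$ to the condition in $\beta_v$, without decreasing these quantities. The chain rule, applied in increasing and in decreasing order respectively, gives

$$\sum_v\alpha_v\le I(\Pi;a\mid X,V)\le H(\Pi\mid X,V),\qquad\sum_v\beta_v\le I(\Pi;X\mid a,V)\le H(\Pi\mid a,V).\tag{6}$$

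*Apply the lemma at one node.* Fix $v$, and consider a second experiment that differs only in that $(a_v,X_v)$ is drawn from $\mu_0$. In both experiments, $W_v$ has the same distribution and is independent of $(a_v,X_v)$. It also determines which strings visit $v$.

Let $E_v$ be the event that $v$ is visited and that the answer for the first string visiting it is "obeys". This event is determined by $W_v$ and $\Pi$. The string in question obeys $X$ in the first experiment and does not in the second. The data and the queries are independent of $\rho$. So $E_v$ has probability at least $2p_v/3$ in the first experiment and at most $p_v/3$ in the second.

Now condition on a value of $W_v$. The remaining variables $a_{>v}$ and $X_{<v}$ are independent of each other and of $(a_v,X_v)$. By the product property of records, the probability of any record given $(a_v,X_v)$ is a function of $a_v$ times a function of $X_v$. Thus Lemma 3.2 applies. We use it for those values of $W_v$ for which $v$ is visited, and average. Since mutual information is nonnegative, we obtain

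$$\frac{p_v}3\le\frac{p_v}6+\frac{2\alpha_v}{\log B}+\frac{\beta_v}{B^{1/4}}.$$

*Sum over the nodes.* By (3)–(6) and $B^{1/4}\ge w$,

$$\frac M{12}\le\frac{2qt\log^+(s/M)+4M}{\log B}+qt.$$

For large $B$, the term $4M/\log B$ is at most $M/24$. Dividing by $q$ and using $M\ge kB^{d-3}/2$ proves the theorem. □

## 4. A Lower Bound for Negative Selection

We now transfer the bound to the languages of Definition 2.1.

**Theorem 4.1.** *There are constants $c>0$ and $n_0$ with the following property. Let $3\le r\le\ell/2$, $n_0\le n\le\sigma^r$, $\log n\le w\le n^{1/60}$ and $\lambda\ge1$. Let $L$ be one of* CHUNK-NONSELF, CONT-NONSELF *and* CONT. *Every $(s,w,t)$-scheme with $s\le\lambda n\ell r$ that stores any $S\subseteq\Sigma^\ell$ with $|S|\le n$ and decides membership in $L(S,r)$ satisfies*

$$t\ \ge\ c\cdot\frac{\ell\log n}{\log n+r\log(\lambda rw)}.$$

The encoding has to deal with two issues. Windows can begin in the middle of an encoded digit. Moreover, a window that is absent from the self-set need not be part of any contiguous detector. The next lemma handles both.

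**Lemma 4.2.** *Let $\ell\ge2r$ and $k=\lfloor\ell/(2r)\rfloor$. Let $B\ge2$, $d\ge3$ and $f$ be integers with $df\le r$ and $\sigma^f\ge B+2$. There is a map $x\mapsto m_x$ from $[B]^{2dk}$ to $\Sigma^\ell$, and for every rule set $X$ there are sets $S_X,S'_X\subseteq\Sigma^\ell$ of size at most $(d+2)B^{d+1}$, such that the following are equivalent:*

1. *$x$ obeys $X$;*
2. $m_x\notin$ CHUNK-NONSELF$(S_X,r)$;
3. $m_x\notin$ CONT-NONSELF$(S_X,r)$;
4. $m_x\in$ CONT$(S'_X,r)$.

*Proof. Encode digits in fields.* Divide $r$ consecutive positions into $d$ intervals, called *fields*, each of length at least $f$. Repeat this division $\lceil\ell/r\rceil$ times. This gives $J=d\lceil\ell/r\rceil$ fields, and any $d$ consecutive fields have total length $r$. The first $2dk$ fields lie within the first $\ell$ positions. Every window lies within $d+1$ consecutive fields and contains $d-1$ consecutive fields entirely.

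For each field, fix an injective encoding of $[B]\cup\{\#,\ast\}$ by words of that field's length. We encode a sequence of $J$ such symbols field by field and keep the first $\ell$ positions. If two encoded sequences match, then the sequences agree in $d-1$ consecutive entries. We extend $x$ to length $J$ by appending untested digits $1$, and let $m_x$ be its encoding.

*Construct the self-sets.* A *placed word* is a word over $[B]$ together with an interval of $[J]$ that it occupies. A *violation* is a placed word $ub$ of length $d-2$ that ends at a tested position $j$ and whose last digit $b$ is not in $X_{(j,u)}$. Thus $x$ obeys $X$ exactly if it contains no violation.

Any family of placed words of a common length $g$ can be packed into at most $(g+1)B^g$ sequences. To do so, group them by the word and by the starting position modulo $g+1$, write each group into one sequence, and put a filler symbol in the unused entries. Words in the same sequence are then separated by at least one filler.

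For $S_X$, we pack all placed words of length $d+1$ that contain no violation, with filler $\#$, and encode the resulting sequences. For $S'_X$, we pack all placed words of length $d$ whose middle $d-2$ entries form a violation, with filler $\ast$, and encode these. Both sets satisfy the size bound.

In a sequence used for $S'_X$, any $d-1$ consecutive entries contain either the symbol $\ast$ or an entire violation. The sequences used for $S_X$ contain neither. Hence

$$S'_X\subseteq\text{CONT}(S_X,r).\tag{7}$$

*Verify the equivalence.* Suppose that $x$ obeys $X$. Any $d+1$ consecutive entries of $x$ were packed for $S_X$, so every window of $m_x$ occurs at the same position in a member of $S_X$. This gives statement 2, and hence statement 3. Moreover, $x$ contains neither $\ast$ nor a violation, so $m_x$ matches no member of $S'_X$. This gives statement 4.

Suppose instead that $x$ contains a violation. Together with its two neighbouring entries, which belong to the same round, it forms one of the words packed for $S'_X$. That word occupies exactly one window, so $m_x$ matches a member of $S'_X$ and statement 4 fails. By (7), statement 3 fails, and hence so does statement 2. □

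*Proof (Theorem 4.1).* We choose the parameters so that the size bound of Lemma 4.2 is close to $n$. Let

$$b=\left\lceil\max\{w^5,\ n^{1/(r+12)}\}\right\rceil.$$

If $\sigma\ge b$, put $f=1$ and $G=b$. Otherwise, let $f$ be least with $\sigma^f\ge b$, and put $G=\sigma^f$. In both cases $b\le G\le b^2$ and $G\le\sigma^f$. For large $n$ we also have $G^5\le n$. Set

$$B=G-2,\qquad d=\min\{\lfloor r/f\rfloor,\ \lfloor\log_Gn\rfloor-2\}.$$

We have $d\ge3$. Indeed, the second term is at least $3$. The first equals $r\ge3$ if $\sigma\ge b$, and is otherwise at least $3$ because $\sigma^{3f}\le n\le\sigma^r$. Next,

$$G^{d+2}\le n\le G^{d+12}.\tag{8}$$

The left inequality is immediate, and so is the right one if $d$ equals the second term. If $d=\lfloor r/f\rfloor$, then either $\sigma\ge b$ and $G^{d+12}=b^{r+12}\ge n$, or $G^{d+1}=\sigma^{f(d+1)}\ge\sigma^r\ge n$.

Since $d+2\le\log n\le w$ and $G\ge w^5$, for large $n$ we get $B\ge\max\{B_0,w^4\}$ and

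$$(d+2)B^{d+1}\le n,\qquad B^{d-3}\ge G^{d-3}(1-2d/G)\ge\frac n{2G^{15}}.$$

By Lemma 4.2, the given scheme yields an $(s,w,t)$-scheme for the checking problem with $k=\lfloor\ell/(2r)\rfloor\ge\ell/(4r)$. Here

$$\frac{2s}{kB^{d-3}}\le16\lambda r^2G^{15}.$$

Furthermore, $d\log B=\Omega(\log n)$ by (8), and $\log G=O(\log w+(\log n)/r)$. Theorem 3.1 now gives

$$t=\Omega\left(\frac\ell r\cdot\frac{\log n}{\log(\lambda rw)+(\log n)/r}\right),$$

with an absolute constant. □

The theorem also has a consequence for patterns that are not tied to positions.

**Corollary 4.3.** *Fix a constant $C\ge1$. Let $r$ and $w$ lie between $\log D$ and $\log^CD$, and let $2r\le\ell\le\sqrt D$. Consider an $(s,w,t)$-scheme with $s\le D\log^CD$ that stores any set of at most $D$ patterns of length $r$ over four letters and decides whether a text of length $\ell$ contains one of them. Then $t=\Omega(\ell\log D/(r\log\log D))$.*

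*Proof.* Let $n=\lfloor D/\ell\rfloor\le2^r$. Since $\ell\le2^r$, a prefix of a de Bruijn sequence gives a string $z\in\{0,1\}^\ell$ with pairwise distinct windows. For a binary string $m$, let $\hat m$ be the string of pairs $(m[i],z[i])$. Given $S\subseteq\{0,1\}^\ell$ with $|S|\le n$, take as patterns all windows of the strings $\hat y$ with $y\in S$. There are at most $D$ of them. A pattern can occur in $\hat m$ only at its original position, so $\hat m$ contains no pattern exactly if $m\in$ CONT$(S,r)$. Apply Theorem 4.1 with $\lambda=\log^CD$. □

In this range, the linear-space structure of Belazzougui [11] has query time $O(\ell\log D/r+\ell/w)$ plus the number of occurrences. Its first term can therefore be improved by at most a factor of $O(\log\log D)$.

## 5. Classification in Optimal Time

In this section, $n$ is sufficiently large, the parameters $\ell$, $\sigma$ and $\lambda\ge1$ are bounded by a fixed polynomial in $n$, and the word length $w\ge\log n$ is $\Theta(\log n)$.

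**Theorem 5.1.** *Under these assumptions, let $S\subseteq\Sigma^\ell$, $r\le\ell$ and $|S|\le n\le\sigma^r$. For each of* CHUNK-NONSELF$(S,r)$ *and* CONT-NONSELF$(S,r)$, *one can construct in polynomial time a data structure of $O(\lambda n\ell r)$ words that deterministically decides membership of a packed string in time*

$$O\left(\frac{\ell\log\sigma}{\log n}+\frac{\ell\log n}{\log n+r\log(\lambda r\log n)}\right).$$

We first bring the two classifiers into a common form. Let $p=\ell-r+1$. For chunk detectors, put $T_i=S_i$. For contiguous detectors, let $T_i$ be the set of words in $\Sigma^r$ that are not the window at position $i$ of any detector. We call the members of $T_i$ *tolerated*. In both cases, a string is self exactly if its window at every position $i\le p$ is tolerated.

The next lemma shows that the sets $T_i$ are small enough to be stored. Let $h$ be the least positive integer with $\sigma^h\ge4hn$, so that $h=O(\log n)$.

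**Lemma 5.2.** *For both detector types and every $i$, we have $|T_i|\le4n\min\{h,r\}$. The sets $T_i$ can be computed in polynomial time.*

*Proof.* Only contiguous detectors need an argument. As in [3], we treat extensions to the left and to the right separately. Let $R_i$ consist of the words $u\in\Sigma^r$ such that every string with window $u$ at position $i$ has its window at some position $j\ge i$ in $S_j$. Define $L_i$ in the same way with $j\le i$. If $u$ is in neither set, the two witnessing strings can be joined along $u$ to form a detector. Hence $T_i=L_i\cup R_i$.

If $h>r$, then $|T_i|\le\sigma^r<4rn$ by the minimality of $h$. So let $h\le r$. We prove $|R_i|\le2hn$ by decreasing induction on $i$. The bound for $L_i$ is symmetric.

If $p-i<h$, extend every word of $R_i$ by $p-i$ symbols in all possible ways. Each extension has a window from $S$ at one of at most $h$ positions, and each position accounts for at most $n\sigma^{p-i}$ extensions. Hence $|R_i|\le hn$.

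Otherwise, extend every word of $R_i$ by $h$ symbols. At most $hn\sigma^h$ of the extensions have a window from $S$ at one of the positions $i,\dots,i+h-1$. Every other extension has its last window in $R_{i+h}$. Since $h\le r$, an extension is determined by its first and last windows. By the induction hypothesis,

$$|R_i|\sigma^h\le hn\sigma^h+|R_i||R_{i+h}|\le hn\sigma^h+|R_i|\sigma^h/2,$$

which gives $|R_i|\le2hn$.

Finally, $R_p=S_p$, and for $i<p$ the set $R_i$ consists of $S_i$ and the words $u$ with $u[2\dots r]b\in R_{i+1}$ for all $b\in\Sigma$. This recurrence and its mirror image compute all the sets in polynomial time. □

*Proof (Theorem 5.1).* Put $z=4n\min\{h,r\}$. Up to a factor of $2$, the second term in the theorem is the minimum of $\ell$ and $\ell\log n/(r\log(\lambda r\log n))$. We describe a common first step and then one method for each of these two bounds.

*Identify the anchor windows.* The *anchors* are the positions $1,r+1,2r+1,\dots$ up to $p$, together with $p$ itself. For each anchor $i$, we store $T_i$ in a prefix tree whose edges carry pieces of $\lceil\log n/\log\sigma\rceil$ symbols, the last piece possibly shorter. The edges are kept in a perfect hash table. The $O(\ell/r)$ trees take $O(zr)$ words each, and $O(n\ell r)$ words in total.

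Since $r\log\sigma\ge\log n$, we can look up all anchor windows of a string $m$ in time $O(\ell\log\sigma/\log n)$. If one is missing, $m$ is nonself. Otherwise, it remains to check the windows between the anchors.

*Check the windows one by one.* Assign numbers to the words of length $r-1$ that are a prefix or a suffix of a tolerated word. For each $u\in T_i$, store the number of its suffix under the key formed by $i$, the number of its prefix, and its last symbol. This takes $O(\ell z)=O(n\ell r)$ words. The leaf found for the first anchor supplies the initial number. After that, one lookup per symbol of $m$ checks the next window and supplies the next number. The time is $O(\ell)$.

*Check the windows by counting.* Let $i<i'$ be consecutive anchors. Sort $T_i$ lexicographically by reversed words, sort $T_{i'}$ lexicographically, and store the ranks in the leaves of the prefix trees.

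Consider $u\in T_j$ with $i<j<i'$. The members of $T_i$ that agree with $u$ on their common positions are those with a prescribed suffix, so they form an interval of ranks. The members of $T_{i'}$ that agree with $u$ are those with a prescribed prefix, and also form an interval. We associate with $(j,u)$ the product of the two intervals, omitting empty rectangles.

Let $(x,y)$ be the ranks of the windows of $m$ at $i$ and $i'$. Since $i'-i\le r$, these two windows cover every window between them. So $(x,y)$ lies in the rectangle of $(j,u)$ exactly if $u$ is the window of $m$ at position $j$. In particular, each $j$ contributes at most one rectangle containing $(x,y)$. All windows between the anchors are therefore tolerated exactly if $(x,y)$ lies in $i'-i-1$ rectangles.

The number of rectangles containing a point is a signed sum of four dominance counts on their corners. We apply Fact 2.3 with $N=2rz$ and $K=\lambda r/\min\{h,r\}$. Over all pairs of consecutive anchors, this takes $O((\ell/r)NK)=O(\lambda n\ell r)$ words.

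We have $\log N=\Theta(\log n)$. The product $K\log N$ is at least $\log n$, and it is $\Omega(\lambda r)$ because $h=O(\log n)$. Hence $\log(K\log N)=\Omega(\log(\lambda r\log n))$, and all counts together take time

$$O\left(\frac\ell r+\frac{\ell\log n}{r\log(\lambda r\log n)}\right).$$

As $\ell/r\le\ell\log\sigma/\log n$, the faster of the two methods meets the claimed bound. □

**Corollary 5.3.** *Let $3\le r\le\ell/2$, $n\le\sigma^r$ and $\lambda\ge1$, with $\ell$, $\sigma$ and $\lambda$ polynomially bounded in $n$. On a word RAM with $\Theta(\log n)$-bit words, packed input and $O(\lambda n\ell r)$ words of memory, the optimal worst-case classification time for self-sets of at most $n$ strings is*

$$\Theta\left(\frac{\ell\log\sigma}{\log n}+\frac{\ell\log n}{\log n+r\log(\lambda r\log n)}\right).$$

*This holds for both detector types, and for deterministic as well as bounded-error classifiers.*

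*Proof.* Theorem 5.1 gives the upper bound, and Theorem 4.1 shows that the second term is necessary. For the first term, take two symbols $0,1\in\Sigma$ and $S=\{0^\ell\}$. Changing any one symbol of $0^\ell$ to $1$ gives a nonself string for both detector types, because a window containing that $1$ becomes a detector when padded with further $1$s. On input $0^\ell$, each symbol must therefore be inspected with probability at least $1/3$. This requires reading $\Omega(\ell\log\sigma/\log n)$ words. □

## 6. Conclusions

For $3\le r\le\ell/2$, $n\le\sigma^r$ and polynomially bounded parameters, we have determined the optimal classification time of negative selection with $r$-chunk and $r$-contiguous detectors, for every memory bound from order $n\ell r$ upwards. In this range, this answers the question of Elberfeld and Textor for the classification phase. On binary strings with $r=\Theta(\log n)$, a speed-up by a factor $k$ well above $\log\log n$ costs a factor $2^{\Omega(k)}$ in memory, whatever data structure is used.

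The results are asymptotic, and the constants in the lower bound are far from practical. We have not optimized the training time of the classifiers in Section 5. The case $\ell<2r$ is not covered by our lower bound. For memory below $n\ell r$ words the lower bound remains valid, but we have not shown that it is attained there.
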